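\documentclass[3p,number]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Collapse of the Pull-in Range of the Noiseless Narrow-Band\\ QPSK Costas Loop with Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The pull-in range of the conventional QPSK Costas loop is usually estimated by assuming that the data do not influence acquisition. For a narrow loop the estimate is a fixed fraction of the arm filter bandwidth. We prove that the pull-in range in fact tends to zero.
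The loop has hard limiters and a PI loop filter. Its arm filters belong to a class that includes moving averages and first order filters with corner frequency at least half the symbol rate $f_S$. The input is noiseless and carries independent equiprobable rectangular symbols. The damping is fixed, the natural frequency satisfies $\omega_n/f_S\to0$, and acquisition is required within a time polynomial in $f_S/\omega_n$.
For finite impulse response filters of this class, with double frequency terms neglected, the pull-in range is of order $\sqrt{\omega_nf_S}$ up to a logarithmic factor. Well below this threshold the pull-in time is quadratic in the frequency offset, with an asymptotically exact constant. Above it we give an exponential lower bound. For the other filters of the class we obtain power bounds whose exponents do not coincide. The cause is a false lock at every sufficiently small rational multiple of the symbol rate. In contrast, the BPSK loop with a multiplier and first order arm filters keeps a positive pull-in range, which is at most half the symbol rate.
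\end{abstract}

\end{frontmatter}

\section{Introduction}

The Costas loop \cite{Costas} is a feedback circuit that recovers the suppressed carrier of a phase-modulated signal. Its designer needs to know from which frequency offsets the loop acquires lock (the pull-in range $\Delta\omega_P$) and how long acquisition takes (the pull-in time $T_P$).

Best, Kuznetsov, Leonov, Yuldashev and Yuldashev \cite{Tutorial} derived approximations of both quantities. In their analysis the pull-in range of a conventional loop is set by the phase lag of the two arm filters, whose corner frequency is $\omega_3$. If the natural frequency $\omega_n$ tends to zero and the damping factor $\zeta$ is fixed, their formulas give
\begin{equation}\label{old}
\Delta\omega_P\to\omega_3\quad\text{(BPSK)},\qquad
\Delta\omega_P\to(\sqrt2-1)\,\omega_3\quad\text{(QPSK)}.
\end{equation}
The derivation assumes that the data have no effect on synchronization. The authors point out that this assumption needs justification. They also write down the discontinuous non-autonomous equations of the QPSK loop with data, but leave their study aside.

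It has long been known that data can cause a false lock \cite{Olson}. Hedin, Holmes, Lindsey and Woo \cite{Hedin} explained the false locks at multiples of half the symbol rate. Simon \cite{Simon} found that a hard limiter produces further false locks at fractional multiples, so the existence of such frequencies is not our idea. Quadriphase loops and shaped pulses are treated in \cite{Kleinberg,Simon97}. These works compute the mean detector output at a given frequency error. Stensby \cite{Stensby} studied false lock as a bifurcation problem. Simulations in which data prevent acquisition are given in \cite{SurveyB,SurveyQ}, and \cite{SurveyQ} notes that classical averaging theorems do not apply to the QPSK loop because of its discontinuity. To our knowledge, the dependence of the pull-in range on $\omega_n$ has not been determined for a loop with limiters, arm filters and data.

This paper studies that dependence by following the closed loop through the whole acquisition process. The mechanism can be described informally as follows. The $k$th harmonic of the limiter characteristic has size about $1/k$. At the frequency error $\Delta\omega=\pi f_S/(2k)$, where $f_S$ is the symbol rate, this harmonic beats with the symbol clock and gives a dc signal. The dc signal responsible for pull-in has size about $\omega_n/\Delta\omega$. The two balance at $\Delta\omega\approx\sqrt{\omega_nf_S}$, and at larger offsets the false locks are the stronger. A proof needs an averaging theorem for a discontinuous detector that is uniform in $k$ (Section~\ref{s2}), and a lower bound for the strength of the false locks (Section~\ref{s3}).

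\subsection{Mathematical model of the Costas loops}

Time is measured in symbol periods, so $f_S=1$, and we write $\eps=\omega_n/f_S$. Let $\theta$ be the phase error, $m$ the complex data signal, $h$ the impulse response of the arm filters, and $z$ their complex output. With the PI loop filter $(1+s\tau_2)/(s\tau_1)$, and without the double frequency terms, the loop obeys
\begin{equation}\label{model}
\begin{aligned}
&z(t)=z_0(t)+\int_0^t h(s)\,m(t-s)\,e^{j\theta(t-s)}\,ds,\qquad u=\Phi(z),\\
&\dot\theta=y-au,\qquad \dot y=-bu,\qquad a=2\zeta\eps,\quad b=\eps^2 .
\end{aligned}
\end{equation}
Here $z_0$ is the continuous zero input response of the arm filters. The variable $y$ is the frequency error without the ripple of the proportional path. In the notation of \cite{Tutorial}, $y=\omega_1-\omega_{free}-K_0x/\tau_1$ and $u=u_d/K_d$. We put $\Delta\omega_0=y(0)$.

For BPSK let $M=2$ and $\Phi(z)=\frac12\im z^2$. For QPSK let $M=4$ and
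\[
\Phi(z)=\im z\quad\text{for }|\arg z|<\pi/4,\qquad \Phi(jz)=\Phi(z),
\]
with $\Phi=0$ on the diagonals. This is the usual detector $u_d=I_2\sign Q_2-Q_2\sign I_2$, written in the variable $z=(I_2-jQ_2)e^{-j\pi/4}/\sqrt2$.

Solutions are understood in the sense of Filippov \cite{Filippov}: on a diagonal, $u$ may take any value between the limit values of $\Phi$. If the solution is not unique, the results hold for every choice that does not depend on future symbols.

\begin{assumption}\label{a1}
On $[n,n+1)$ one has $m(t)=m_n$. The symbols $m_n$, $n\in\mathbb Z$, are independent and uniformly distributed on the $M$th roots of unity.
\end{assumption}

\begin{assumption}\label{a2}
The function $h$ is real, $\int_0^\infty h=1$, and one of the following holds.

\emph{(FIR)} The functions $h$ and $z_0$ are bounded and vanish outside a bounded interval. Then put $\beta=0$.

\emph{(IIR)} One has $(1+s)|h(s)|+|z_0(s)|\le Ce^{-\kappa s}$ with $\kappa>4\ln2$. Then put $\beta=(\ln 2)/\kappa<1/4$.
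\end{assumption}

\begin{assumption}\label{a3}
Either $h=\ell^{-1}\mathbf 1_{[0,\ell]}$ is a moving average, or $h$ is Lipschitz on $(0,\infty)$ and
\[
F(t)=\int_0^\infty|t-s|\,h(s)\,ds>0\quad\text{for all }t\ge0 .
\]
\end{assumption}

The inequality $F>0$ is automatic if $h\ge0$. It also holds for the second order Butterworth filter, for which $F(t)=t-1+2e^{-t}\cos t$ after rescaling time. The first order filter $h(s)=\omega_3e^{-\omega_3s}$ satisfies Assumptions~\ref{a2} and \ref{a3} if $\omega_3>4\ln 2$. The design rule of \cite{Tutorial} requires $\omega_3>2\pi$.

The \emph{memory length} $L$ is the least positive integer such that
\begin{equation}\label{L}
\int_L^\infty|h|+\sup_{t\ge L}|z_0(t)|\le\eps .
\end{equation}
Thus $L=O(1)$ in the FIR case and $L=O(\ln(1/\eps))$ in the IIR case.

\subsection{Definitions of pull-in time and pull-in range}

\textbf{Definition of pull-in time.} Fix $c_L>0$ and put $\Delta\omega_L=c_L\eps$. The pull-in time $T_P$ is the first time at which $|y|\le\Delta\omega_L$.

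This is the convention of \cite{Tutorial}, where $c_L=\zeta$ for BPSK and $c_L=\sqrt2\zeta$ for QPSK. The deterministic definition of the pull-in range \cite{Ranges} places no limit on time. With random data a limit is needed, since a rare data pattern may end a false lock after an enormous delay.

\textbf{Definition of pull-in range.} Fix $p>3$. The pull-in range is the largest interval $[0,\Delta\omega_P)$ of values of $|\Delta\omega_0|$ for which $T_P\le\eps^{-p}$ with probability at least $1/2$, whatever the initial phase.

The choices of $c_L$ and $p$ affect only constants. Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise they depend only on $h,z_0,\kappa,\zeta,c_L,p$. Throughout, $\zeta>0$ is fixed and $\eps$ is sufficiently small.

\subsection{Main results}

Let $S(\theta)=\int_0^1\E\,\Phi\big(e^{j\theta}(h*m)(t)\big)dt$ be the mean phase detector characteristic, and let $A_0$ be its root mean square value.

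\begin{theorem}\label{t1}
Consider the QPSK loop \eqref{model} under Assumptions~\ref{a1}--\ref{a3}, and put $\gamma=\dfrac{1-4\beta}{2-2\beta}$. Then $A_0>0$ and the following statements hold.

\emph{(a)} For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, if $|\Delta\omega_0|\le c_\eta\sqrt{\eps/L}$, then with probability tending to one as $\eps\to0$
\[
\Big|T_P-\frac{\Delta\omega_0^2}{4\zeta A_0^2\,\eps^3}\Big|\le\eta\,\frac{\Delta\omega_0^2}{\eps^3}+\frac{C_\eta}{\eps},
\]
and $|\theta(t)-\theta(T_P)|\le C_\eta$ for $T_P\le t\le\exp(\eps^{-1/5})$.

\emph{(b)} If $|\Delta\omega_0|\ge C(\eps L\ln(1/\eps))^{\gamma}$, then with probability at least $1-e^{-\Lambda}$
\[
T_P>e^{\Lambda},\qquad \Lambda=\frac{c\,\min(|\Delta\omega_0|,1)^{1/\gamma}}{\eps L}.
\]

\emph{(c)} The pull-in range satisfies $c\sqrt{\eps/L}\le\Delta\omega_P\le C(\eps L\ln(1/\eps))^{\gamma}$.
\end{theorem}

In the FIR case $\gamma=1/2$, and in physical units statement (c) reads
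\[
c\sqrt{\omega_nf_S}\ \le\ \Delta\omega_P\ \le\ C\sqrt{\omega_nf_S\ln(f_S/\omega_n)} .
\]

The next theorem says that from a fixed offset the narrow loop makes no progress towards lock at all.

\begin{theorem}\label{t2}
For the QPSK loop \eqref{model} under Assumptions~\ref{a1}--\ref{a3} there is $\Omega_1>0$ with the following properties. Fix $\Delta\omega_0$ with $0<|\Delta\omega_0|<\Omega_1$ and fix $\eta>0$. Let $\Lambda=c/(\eps L)$, where $c$ may depend on $\Delta\omega_0$ and $\eta$.

\emph{(a)} If $\Delta\omega_0/2\pi$ is rational, then $|y(t)-\Delta\omega_0|\le C\eps$ for all $t\le e^\Lambda$, with probability at least $1-e^{-\Lambda}$.

\emph{(b)} In any case $|y(t)-\Delta\omega_0|\le\eta$ for all $t\le e^\Lambda$, with probability at least $1-e^{-\Lambda}$.

\emph{(c)} For the first order filter, statement (b) holds for every fixed $\Delta\omega_0\ne0$. It remains true when the double frequency terms are kept, provided the carrier frequency is a positive integer multiple of half the symbol rate. In particular, $\Delta\omega_P\to0$ for that model too.
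\end{theorem}

The model in Theorem~\ref{t2}(c) is the full signal space model of \cite{Tutorial}. The BPSK loop, which has no limiters, behaves differently.

\begin{theorem}\label{t3}
Consider the BPSK loop \eqref{model} under Assumptions~\ref{a1} and \ref{a2}, with $h\ge0$ and $\int_0^1h>0$. Then $c\le\Delta\omega_P\le\pi$.
\end{theorem}

The upper bound in Theorem~\ref{t3} is the barrier at half the symbol rate that is expected from \cite{Hedin}. A quadratic law as in Theorem~\ref{t1}(a) is classical for the PLL without data \cite{Richman,Viterbi}, and the energy function used below is also the classical one.

\section{Costas loop near a resonance}\label{s2}

This section applies to both loops and uses only Assumptions~\ref{a1} and \ref{a2}. Let $\F_n$ be generated by the symbols $m_i$, $i<n$, and let $B=\int|h|$. Note that $|u|\le C$. The substitution $(\theta,y,m,z)\to(-\theta,-y,\bar m,\bar z)$ preserves the form of \eqref{model}, so signs of frequencies may be reversed.

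\subsection{Phase detector characteristic at a resonance}

A \emph{resonance} is a frequency $\Omega=2\pi l/(Mk)$ with coprime integers $l$ and $k\ge1$. The true lock is the resonance $l=0$, $k=1$. All constants in this section are independent of the resonance. Put
\[
w_\Omega(t)=\int_0^\infty h(s)e^{-j\Omega s}m(t-s)\,ds,\qquad Z(t)=e^{j\Omega t}w_\Omega(t),
\]
\[
G(\psi)=\frac1k\int_0^k\E\,\Phi\big(e^{j\psi}Z(t)\big)\,dt,\qquad A^2=\frac1{2\pi}\int_0^{2\pi}G^2\,d\psi .
\]
Thus $G(\psi)$ is the mean detector output when $\theta=\Omega t+\psi$. We call $A$ the \emph{amplitude} of the resonance. For $\Omega=0$ we have $G=S$ and $A=A_0$.

To handle the discontinuity, let $\Phi^+_\delta(z)$ and $\Phi^-_\delta(z)$ be the supremum and infimum of $\Phi$ over the open disc of radius $\delta$ about $z$. Define $G^\pm_\delta$ like $G$, with $\Phi^\pm_\delta$ in place of $\Phi$. Let $J_\delta(\psi)=[G^-_\delta(\psi),G^+_\delta(\psi)]$, and let $D_\delta(\psi)$ be the length of this interval. Since $|Z|\le B$,
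\begin{equation}\label{incl}
G(\psi)\in J_\delta(\psi)\subset J_{\delta'}(\psi')\qquad\text{if }B|\psi-\psi'|\le\delta'-\delta .
\end{equation}

\begin{lemma}\label{l1}
The functions $G$ and $G_\delta^\pm$ have period $2\pi/(Mk)$, and $G$ has mean zero. For $\delta$ in a bounded range, the mean of $D_\delta$ is at most $C\delta$, and $|G^\pm_\delta|\le C(\delta+1/k)$. In particular $|G|\le C/k$ and $A\le C/k$.
\end{lemma}

\begin{proof}
In the integrands, the shift $t\to t+1$ is equivalent to $\psi\to\psi+\Omega$, and the shift $\psi\to\psi+2\pi/M$ has no effect. Hence the integrands have period $k$ in $t$, and $G,G^\pm_\delta$ have the periods $\Omega$ and $2\pi/M$. These generate $2\pi/(Mk)$. The mean of $\Phi$ over every circle about the origin is zero.

For BPSK, $\Phi$ is locally Lipschitz. For QPSK, $\Phi^+_\delta(z)-\Phi^-_\delta(z)\le2\delta$ unless the disc meets a diagonal, and it is at most $2(|z|+\delta)$ in every case. On a circle of radius $|z|$ the exceptional angles have measure at most $C\min(1,\delta/|z|)$. This bounds the mean of $D_\delta$.

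Put $\delta'=\delta+2\pi B/(Mk)$ and choose $\psi'$ with $D_{\delta'}(\psi')\le C\delta'$. By \eqref{incl} and periodicity, $J_{\delta'}(\psi')$ contains every $J_\delta(\psi)$. It contains all values of $G$, and therefore contains zero. The bound for $G_\delta^\pm$ follows.
\end{proof}

\subsection{Averaging over blocks}

Put $\psi(t)=\theta(t)-\Omega t$ and $v=y-\Omega$. Let $P$ be the primitive of $G$ with $P(0)=0$. It is periodic and $|P|\le C/k^2$. The equations and the energy are
\begin{equation}\label{rot}
\dot\psi=v-au,\qquad\dot v=-bu,\qquad W=\frac{v^2}{2b}+P(\psi).
\end{equation}

\begin{lemma}\label{l2}
Fix integers $t_0,N\ge L$, with $N$ divisible by $k$, and fix $r\in[\eps,1]$. Put $\delta=(B+3)r$, $t_i=t_0+iN$ for $i\ge0$, $t_{-1}=t_0$, and $\phi_i=\psi(t_{i-1})$. There are random variables $\xi_n^\pm$, $n\ge t_0$, with the following properties.

\emph{(i)} If $t\in[t_i,t_{i+1}]$ and $|\psi-\phi_i|\le r$ on $[t_{i-1},t]$, then
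\[
\pm\Big(\int_{t_i}^tu-(t-t_i)G^\pm_\delta(\phi_i)-\sum_{t_i\le n<t}\xi^\pm_n\Big)\le C(k+L).
\]
For $i\ge1$ and $t=t_{i+1}$ the right side may be replaced by zero.

\emph{(ii)} Let $\alpha_n\in[-1,1]$ be $\F_{n-L}$-measurable, $n_0\ge t_0$ and $q\ge L$. Given $\F_{t_0}$, the probability that some partial sum of $\sum_{n_0\le n<n_0+q}\alpha_n\xi_n^\pm$ exceeds $x$ in absolute value is at most $4L\exp(-cx^2/(qL))$.
\end{lemma}

\begin{proof}
Define $Z^L$ like $Z$, with the integral restricted to $s\le L$. For $t_i\le n<t_{i+1}$ and $n\ge t_0+L$ put
\[
X_n^\pm=\int_n^{n+1}\Phi^\pm_{\delta-r}\big(e^{j\phi_i}Z^L(t)\big)dt,\qquad
\xi_n^\pm=X_n^\pm-\E[X_n^\pm\mid\F_{n-L}] .
\]
Put $\xi_n^\pm=0$ for $n<t_0+L$.

Under the hypothesis of (i), \eqref{L} gives $|z-e^{j\phi_i}Z^L|\le Br+\eps<\delta-r$ on $[t_{i-1}+L,t]$. Hence $X_n^-\le\int_n^{n+1}u\le X_n^+$ for the complete symbols concerned. The phase $\phi_i$ is $\F_{n-L}$-measurable, whereas $Z^L$ on $[n,n+1]$ is independent of $\F_{n-L}$. Also $|Z-Z^L|\le r$. Therefore the conditional means of $k$ consecutive $X_n^+$ in one block add up to at most $kG^+_\delta(\phi_i)$. Those of $X_n^-$ add up to at least $kG_\delta^-(\phi_i)$. An incomplete group and the first $L$ symbols of block $0$ contribute $O(k+L)$. This proves (i).

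Each $\xi_n^\pm$ is bounded and $\F_{n+1}$-measurable. Splitting the sum according to $n$ modulo $L+1$ gives $L+1$ martingales, each with at most $2q/L$ increments. By the Azuma--Hoeffding inequality \cite{Hoeffding}, a martingale that starts at zero and has $q'$ increments bounded by $K$ leaves $[-x',x']$ with probability at most $2\exp(-x'^2/(2q'K^2))$. Take $x'=x/(L+1)$.
\end{proof}

\subsection{Attraction by a resonance}

Every resonance attracts the frequency according to the same law as the true lock.

\begin{proposition}\label{p1}
There are $C_*$ and $0<\eta_0\le\min(1/8,1/(2C_*))$ such that for each $\eta\in(0,\eta_0]$ there are $R,c_\eta>0$ with the following property. Let $\eps\le c_\eta$, let $t_0\ge L$ be an integer, and suppose that $V=|v(t_0)|$ satisfies
\begin{equation}\label{hyp}
V\ge R\eps/k,\qquad (k+L)V(V+\eps)\le c_\eta\,\eps A^2 .
\end{equation}
Put $t_*=\eta V^2/(abA^2)$. Then, given $\F_{t_0}$, with probability at least $1-\eps^{-3}\exp(-c_\eta A^2/(\eps L))$,
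\begin{equation}\label{law}
\big|v(t)^2-V^2+2abA^2(t-t_0)\big|\le C_*\eta^2V^2\qquad\text{for }t_0\le t\le t_0+t_* .
\end{equation}
\end{proposition}

\begin{proof}
By symmetry let $v(t_0)=V$. We take $R$ large and $c_\eta$ small in terms of $\eta$. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on $\eta$ or $R$.

\emph{Step 1: choice of blocks.} By \eqref{hyp} there is a multiple $N\ge L$ of $k$ with
\[
\tfrac12\,\eta\eps A^2/V^2\le N\le\eta\eps A^2/V^2 .
\]
Put $d=NV$. This is the nominal advance of $\psi$ in one block. From \eqref{hyp} and $A\le C/k$ we get
\begin{equation}\label{scales}
\begin{gathered}
R\eps\le d\le\frac{C}{kR},\qquad \eps(k+L)\le\frac{2c_\eta d}{\eta},\qquad \eps N\le\frac C{R^2},\\
cR^4\le\frac{t_*}{N}\le\frac C{\eps^2},\qquad kVt_*\ge c\eta R^3,\qquad dVt_*\le\frac{C\eta^2V^2}{b}.
\end{gathered}
\end{equation}
Apply Lemma~\ref{l2} with $r=4d$. Then $|G^\pm_\delta|\le C/k$ by Lemma~\ref{l1}. Write $v_i,\psi_i,W_i$ for the values at $t_i$, and put
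\[
G_i=G(\phi_i),\qquad D_i=D_\delta(\phi_i),\qquad U_i=\int_{t_i}^{t_{i+1}}u,\qquad\Xi_i^\pm=\sum_{t_i\le n<t_{i+1}}\xi_n^\pm .
\]
For $i\ge1$ let $\alpha_i$ be the number $(v_{i-1}+aG_i)/(2V)$, truncated to $[0,1]$. We work on the event that, for both signs and all blocks meeting $[t_0,t_0+t_*]$:
\begin{enumerate}
\item[(E1)] all partial sums of $\xi_n^\pm$ within a block are at most $\eta d/(3a)$ in absolute value;
\item[(E2)] all partial sums of $\sum_{i\ge1}\alpha_i\Xi_i^\pm$ are at most $\eta^2V/b$ in absolute value.
\end{enumerate}
In both cases the exponent in Lemma~\ref{l2}(ii) is at least $c\eta^3A^2/(\eps L)$. There are at most $C\eps^{-2}$ blocks, so the event has the stated probability.

Let $t'$ be the first time at which $|v-V|=3\eta V$, or $t_0+t_*$ if that comes earlier. Until the last paragraph of the proof all times are at most $t'$.

\emph{Step 2: the phase advances regularly.} We claim that in each block
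\begin{equation}\label{apriori}
\Big|\int_{t_i}^tu\Big|\le\frac{\eta d}{a},\qquad|\psi(t)-\phi_i|\le3d .
\end{equation}
Suppose this is known for the earlier blocks. Then $|\psi-\phi_i|\le(1+4\eta)d$ on $[t_{i-1},t_i]$ by \eqref{rot}. As long as $|\psi-\phi_i|\le4d$, Lemma~\ref{l2}(i), (E1) and \eqref{scales} give
\[
\Big|\int_{t_i}^tu\Big|\le\frac{CN}k+C(k+L)+\frac{\eta d}{3a}\le\frac{\eta d}a ,
\]
because $N/k\le d/(R\eps)$. Hence $|\psi-\phi_i|\le2(1+4\eta)d\le3d$. By continuity the value $4d$ is never reached, and the claim follows.

Consequently $v$ changes by $O(\eps d)$ within a block, and $\Delta_i=\psi_{i+1}-\psi_i$ satisfies
\begin{equation}\label{Delta}
|\Delta_i-d|\le4\eta d,\qquad \Delta_i=Nv_{i-1}-aU_i+O(\eps Nd)\quad(i\ge1).
\end{equation}

Below, sums run over $1\le i<I$, where $t_I\le t'$. By \eqref{incl}, $D_i\le D_{Cd}(\psi)$ for $\psi\in[\psi_i,\psi_{i+1}]$. These intervals are consecutive and have length at least $d/2$. Lemma~\ref{l1} therefore gives
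\begin{equation}\label{sumD}
\sum D_i\le\frac2d\int_{\psi_1}^{\psi_I}D_{Cd}\le C(\psi_I-\psi_1+1/k)\le CVt_* .
\end{equation}
This estimate takes the place of a Lipschitz condition on the detector.

\emph{Step 3: energy balance.} By \eqref{incl} and \eqref{apriori},
\[
\frac{v_{i+1}^2-v_i^2}{2b}=-\frac{v_i+v_{i+1}}2U_i=-v_{i-1}U_i+O(d^2),\qquad
P(\psi_{i+1})-P(\psi_i)=G_i\Delta_i+O(dD_i).
\]
Insert \eqref{Delta} and use $\eps|G_i|\le CV$. This yields
\begin{equation}\label{balance}
W_{i+1}-W_i=-aNG_i^2-(v_{i-1}+aG_i)(U_i-NG_i)+O(d^2+dD_i).
\end{equation}
By \eqref{sumD} and \eqref{scales}, the remainders add up to $O(dVt_*)=O(\eta^2V^2/b)$.

Since $a|G_i|\le CV/R$, the truncation is inactive and $v_{i-1}+aG_i=2V\alpha_i\ge0$. Lemma~\ref{l2}(i) gives
\[
\Xi_i^--ND_i\le U_i-NG_i\le\Xi_i^++ND_i .
\]
By (E2) and \eqref{sumD}, the middle terms of \eqref{balance} also add up to $O(\eta^2V^2/b)$.

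For the main term, $|G^2-G_i^2|\le CD_i/k$ on $[\psi_i,\psi_{i+1}]$. Hence
\[
\sum G_i^2\Delta_i=\int_{\psi_1}^{\psi_I}G^2+O\Big(\frac{dVt_*}k\Big)=A^2(\psi_I-\psi_1)+O\Big(\frac{A^2}k+\frac{dVt_*}k\Big).
\]
Multiply by $a/V$, and use $\Delta_i=NV(1+O(\eta))$, $a/(kV)\le C$, $kVt_*\ge1/\eta$ and $aA^2t_*=\eta V^2/b$. We get $aN\sum G_i^2=aA^2(t_I-t_1)+O(\eta^2V^2/b)$. Altogether,
\[
W_I-W_1=-aA^2(t_I-t_1)+O(\eta^2V^2/b).
\]

\emph{Step 4: conclusion.} We have $b|P|\le CV^2/R^2$. Block $0$ and a final incomplete block change $v^2$ by $O(V\eps d)=O(V^2/R^2)$, and they change $abA^2t$ by $O(V^2/R^4)$. Thus \eqref{law} holds up to time $t'$, with $C_*$ independent of $\eta$. It implies $|v-V|\le(2\eta+C_*\eta^2)V<3\eta V$. Hence $t'=t_0+t_*$.
\end{proof}

\subsection{False lock and true lock}

\begin{corollary}\label{c1}
There are $R,c_0>0$ with the following property. Suppose that $\Lambda=c_0A^2/(\eps L)\ge3\ln(1/\eps)$. Then, with probability at least $1-e^{-\Lambda}$, if $|y-\Omega|\le R\eps/k$ at some time $s\ge L$, then $|y-\Omega|<2R\eps/k$ on $[s,e^\Lambda]$.
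\end{corollary}

\begin{proof}
Take $\eta=\eta_0$ in Proposition~\ref{p1}, and put $c_0=c_\eta/3$ and $V_0=R\eps/k$. For $V\in[V_0,2V_0]$ we have $(k+L)V(V+\eps)\le CR^2\eps^2L$. So \eqref{hyp} holds, because $A^2/(\eps L)$ is large. Outside an event of probability $e^\Lambda\eps^{-3}e^{-3\Lambda}\le e^{-\Lambda}$, estimate \eqref{law} holds for every integer $t_0\in[L,e^\Lambda]$ with $|v(t_0)|\in[V_0,2V_0]$.

Suppose that $|v|$ nevertheless rises from $V_0$ at time $s_1$ to $2V_0$ at time $s_2$, staying between these values. Put $t_0=\lceil s_1\rceil$. Since $k\le C/A\le C\eps^{-1/2}$, we have $V\le V_0+C\eps^2=V_0(1+o(1))$ and $t_0<s_2$. By \eqref{law}, $|v|<2V_0$ on $[t_0,t_0+t_*]$, so $s_2>t_0+t_*$. But \eqref{law} also gives $v(t_0+t_*)^2\le(1-\eta)V^2<V_0^2$. This is a contradiction.
\end{proof}

Since $y$ is continuous, it cannot pass such a resonance. The initial transient is harmless, because
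\begin{equation}\label{init}
|y(t)-\Delta\omega_0|\le C\eps^2L\qquad\text{for }t\le L .
\end{equation}

\begin{corollary}\label{c2}
If $A_0>0$, then statement (a) of Theorem~\ref{t1} holds for either loop.
\end{corollary}

\begin{proof}
Use Proposition~\ref{p1} with $\Omega=0$, increasing $R$ if necessary so that $R>2c_L$. Condition \eqref{hyp} holds for $R\eps\le V\le c'_\eta\sqrt{\eps/L}$. With probability tending to one, \eqref{law} holds for all integers $t_0\in[L,\eps^{-4}]$ at which $|y(t_0)|$ lies in this range.

Start at $t_0=L$ and repeat the step $t_0\to t_0+\lfloor t_*\rfloor$ until $|y(t_0)|<R\eps$. Each step reduces $y^2$ by $2abA_0^2\lfloor t_*\rfloor(1+O(\eta))$, and during it $|y|\ge R\eps/2>\Delta\omega_L$. By \eqref{init}, the process ends at a time
\[
t^\circ=(1+O(\eta))\frac{\Delta\omega_0^2}{4\zeta A_0^2\eps^3}+O(R^2/\eps),\qquad\text{and}\quad T_P\ge t^\circ-L .
\]
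By Lemma~\ref{l5} of the Appendix, with probability tending to one $|\theta(t)-\theta(t^\circ)|\le C_R$ and $|y(t)|\le C_R\eps$ for $t^\circ\le t\le\exp(\eps^{-1/5})$. Now $y$ is the derivative of $\theta-(a/b)y$, so $\int_{t^\circ}^ty$ is bounded by a constant depending on $R$. Therefore $|y|$ reaches $c_L\eps$ within a further time $C'_R/\eps$. It remains to replace $\eta$ by a small multiple of itself.
\end{proof}

\section{QPSK Costas loop}\label{s3}

\subsection{Amplitudes of the resonances}

The characteristic $G$ is an average over all data patterns, and their contributions might cancel. We exclude this by using the fact that all jumps of the detector have the same sign. The function $\psi\mapsto\Phi(e^{j\psi}Z)$ has derivative at most $|Z|$, and it jumps down by $\sqrt2|Z|$ whenever $e^{j\psi}Z$ crosses a diagonal. Hence
\begin{equation}\label{onesided}
G(\psi_2)-G(\psi_1)\le B(\psi_2-\psi_1)\qquad\text{for }\psi_1<\psi_2 .
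\end{equation}
Consider a set of pairs (time, data) of measure $\rho$, with time confined to an interval of length one. Suppose that on this set $|Z|\ge c_1$ and $\arg Z$ lies in a fixed open interval of length $\lambda$. Keeping only the jumps that come from this set, we find $\psi_1$ and $\psi_2=\psi_1+\lambda$ with
\begin{equation}\label{drop}
G(\psi_1)-G(\psi_2)\ge\Gamma:=c_1\rho/k-B\lambda .
\end{equation}
If $\Gamma>0$, then $G(\psi_1)\ge\Gamma/2$ or $G(\psi_2)\le-\Gamma/2$. By \eqref{onesided}, $G$ keeps its sign and $|G|\ge\Gamma/4$ on an interval of length $\Gamma/(4B)$. This interval is shorter than the period $\pi/(2k)$, since $G$ has mean zero. Therefore
\begin{equation}\label{cube}
A^2\ge ck\Gamma^3 .
\end{equation}

It is thus enough to find one data pattern for which $\arg Z$ lingers near one value. A single phase reversal does this. Let $w^*$ and $Z^*$ correspond to $m^*(t)=\sign t$.

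\begin{lemma}\label{l3}
There is $\Omega_1\in(0,1]$ such that for each $\Omega\in(0,\Omega_1]$ there is $t_\Omega\in[c,C]$ with
\[
\re w^*(t)\ge c,\qquad|\arg Z^*(t)-\arg Z^*(t_\Omega)|\le C\Omega(t-t_\Omega)^2\qquad\text{for }t_\Omega-c\le t\le t_\Omega .
\]
\end{lemma}

\begin{proof}
Put $\chi_\Omega(t)=\Omega^{-1}\arg Z^*(t)=t+\Omega^{-1}\arg w^*(t)$. As $\Omega\to0$,
\[
\re w^*\to F',\qquad\Omega^{-1}\im w^*\to F-tF'
\]
uniformly on compact intervals. Hence $\chi_\Omega\to F/F'$ uniformly on compact intervals on which $F'>0$. Moreover $\dot w^*=2h(t)e^{-j\Omega t}$ for $t>0$. So, if $h$ is Lipschitz on such an interval, then $\chi_\Omega'$ is Lipschitz there, uniformly for small $\Omega$. It suffices to find a zero of $\chi'_\Omega$.

Suppose that $h$ is Lipschitz and $F>0$. Since $F'(0)=-1$ and $F'(\infty)=1$, the function $F'$ has a last zero $t_F>0$. The ratio $F/F'$ tends to $+\infty$ at both ends of $(t_F,\infty)$. For small $\Omega$, the minimum of $\chi_\Omega$ over a large fixed compact subinterval is therefore attained at a distance at least $c$ from its ends. Let $t_\Omega$ be a point of this minimum.

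For the moving average take $t_\Omega=\ell$. On $[3\ell/4,\ell]$ we have $F'\ge1/2$, and
\[
Z^*(\ell)=e^{j\Omega\ell/2}\,\frac{\sin(\Omega\ell/2)}{\Omega\ell/2},\qquad
\dot Z^*(\ell-0)=\frac2\ell\,e^{j\Omega\ell/2}\cos(\Omega\ell/2).
\]
Their ratio is real, so $\chi'_\Omega(\ell-0)=0$.
\end{proof}

\begin{lemma}\label{l4}
Every resonance $\Omega=\pi l/(2k)\in[0,\Omega_1]$ has $A>0$. If $l=1$, then $A^2\ge c\,\Omega^{1/\gamma}$.
\end{lemma}

\begin{proof}
Let $\Omega>0$ and let $\delta>0$ be small. In the IIR case put
\[
n_1=\lceil\kappa^{-1}\ln(1/\delta)\rceil,\qquad n_2=\lceil\kappa^{-1}\ln(1/(\Omega\delta))\rceil .
\]
In the FIR case let $n_1=n_2$ be a fixed integer exceeding the length of $h$. Consider the event that $m=m^*$ on $[-n_1,t_\Omega]$ and that $m$ is real on $[-n_2,-n_1)$. Its probability is at least
\[
c\,4^{-n_1}2^{-(n_2-n_1)}\ge c\,\delta^{2\beta}\Omega^\beta .
\]

Let $t_\Omega-\sqrt\delta\le t\le t_\Omega$. On this event $\re(w_\Omega-w^*)=O(\delta)$ and $\im(w_\Omega-w^*)=O(\Omega\delta)$. For the second estimate, note that the real symbols enter the imaginary part with the factor $|\sin\Omega s|\le\Omega s$, and that the older symbols contribute $O(\Omega\delta)$ by the choice of $n_2$. Also $\im w^*=O(\Omega)$. By Lemma~\ref{l3}, $|Z(t)|\ge c$ and $\arg Z(t)=\arg Z^*(t_\Omega)+O(\Omega\delta)$.

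Thus \eqref{drop} applies with $\rho\ge c\,\delta^{1/2+2\beta}\Omega^\beta$ and $\lambda=C\Omega\delta$. Since $1/k=2\Omega/(\pi l)$,
\[
\Gamma\ge\Omega\delta\Big(\frac{c\,\Omega^\beta}{l\,\delta^{(1-4\beta)/2}}-C\Big).
\]
Choose $\delta=c_2(\Omega^\beta/l)^{2/(1-4\beta)}$ with $c_2$ small. Then $\Gamma\ge\Omega\delta>0$. For $l=1$, \eqref{cube} gives
\[
A^2\ge c\,\Omega^2\delta^3\ge c\,\Omega^{2+6\beta/(1-4\beta)}=c\,\Omega^{1/\gamma}.
\]

For $\Omega=0$ use the event that $m=1$ on $[-n_1,1)$, and all $t\in[0,1)$. Then $Z=1+O(\delta)$, so $\Gamma\ge c\,\delta^{2\beta}-C\delta$. This is positive for small $\delta$.
\end{proof}

\subsection{Pull-in range $\Delta\omega_P$ and pull-in time $T_P$}

\begin{proof}[Proof of Theorem~\ref{t1}]
Lemma~\ref{l4} gives $A_0>0$, so (a) is Corollary~\ref{c2}.

For (b), let $\Delta\omega_0>0$ and put $\omega=\min(\Delta\omega_0,\Omega_1)$. Choose $k$ with $\Omega=\pi/(2k)\in[\omega/4,\omega/2]$. By Lemma~\ref{l4}, $c_0A^2/(\eps L)\ge\Lambda$ if the constant $c$ in the definition of $\Lambda$ is small. If the constant $C$ in the hypothesis is large, then $\Lambda\ge3\ln(1/\eps)$, so Corollary~\ref{c1} applies. By \eqref{init}, $y>\Omega$ on $[0,L]$. Hence, with probability at least $1-e^{-\Lambda}$,
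\[
y(t)\ge\Omega-2R\eps/k\ge\omega/5>\Delta\omega_L\qquad\text{for all }t\le e^\Lambda .
\]

The lower bound in (c) follows from (a) with $\eta=1$, which gives $T_P\le C\eps^{-2}$. The upper bound follows from (b), with $C$ so large that $\Lambda\ge p\ln(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The resonances are exactly the rational multiples of $2\pi$. Statement (a) follows from Lemma~\ref{l4}, Corollary~\ref{c1} and \eqref{init}. For (b), choose one resonance with $A>0$ in $(\Delta\omega_0-\eta,\Delta\omega_0)$ and one in $(\Delta\omega_0,\Delta\omega_0+\eta)$. By Corollary~\ref{c1} the frequency passes neither of them, with the stated probability.

For (c) it suffices to show that the resonances with $A>0$ are dense in $\mathbb R$. Fix a resonance, and allow constants to depend on it. Suppose that for some data pattern $Z^*$ is smooth and nonzero near a time $t_\Omega>0$ at which $\arg Z^*$ is stationary. Prescribe this pattern on $[-n_1,t_\Omega]$, with $n_1$ as in Lemma~\ref{l4}, and take $t\in[t_\Omega-\sqrt\delta,t_\Omega]$. Then \eqref{drop} gives $\Gamma\ge c\,\delta^{1/2+2\beta}-C\delta$. This is positive for small $\delta$, so $A>0$. It remains to find the pattern. Put $H(\Omega)=\omega_3/(\omega_3+j\Omega)$.

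Without double frequency terms, take $m^*=\sign t$. For $t>0$,
\[
w^*(t)=H(\Omega)\big(1-2e^{-(\omega_3+j\Omega)t}\big),\qquad\frac{d}{dt}\arg Z^*=\omega_3\im\frac1{w^*}.
\]
For $\Omega\ne0$ the function $\im w^*$ has opposite signs at $0$ and at $\infty$, so it has a zero. The function $w^*$ itself has no zero unless $\Omega\in(2\pi\omega_3/\ln2)\mathbb Z$, which is a discrete set.

Keeping the double frequency terms amounts to replacing $m$ in \eqref{model} by
\[
\tilde m(t)=m(t)-j\,\bar m(t)e^{-2j\omega_1t},
\]
where $\omega_1$ is the carrier frequency. For $\omega_1\in\pi\mathbb Z$, the signal $\tilde m$ on $[n,n+1)$ is a fixed function of $m_n$ and $t-n$, bounded by $2$. Lemmas~\ref{l1} and \ref{l2}, Proposition~\ref{p1}, Corollary~\ref{c1} and \eqref{drop} use nothing else about the input, once $B$ and the integral in \eqref{L} are doubled. Take $m^*\equiv1$. Then
\[
Z^*(t)=e^{j\Omega t}\big(H(\Omega)-jH(\Omega-2\omega_1)e^{-2j\omega_1t}\big).
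\]
For $\Omega\ne\omega_1$ the two terms have different moduli, so $Z^*\ne0$. At a zero of $\tilde m$ we have $\dot Z^*=-\omega_3Z^*$, and so $\arg Z^*$ is stationary.
\end{proof}

\subsection{Numerical example}

The design in \cite{Tutorial} has $f_S=100$~kHz, a carrier of $400$~kHz, and first order arm filters with corner frequency $200$~kHz. In our units $\omega_3=4\pi$ and $\omega_1=8\pi$. Let this loop be narrowed at fixed damping. Formula \eqref{old} predicts a pull-in range of about $83$~kHz in the limit. By Theorem~\ref{t2}(c) the limit is zero, with or without the double frequency terms.

Any $\kappa<4\pi$ is allowed, so $\gamma$ can be taken equal to $0.412$. For model \eqref{model}, Theorem~\ref{t1} gives
\[
c\,\eps^{1/2}\big(\ln(1/\eps)\big)^{-1/2}\le\Delta\omega_P\le C\eps^{0.41}.
\]
The simulations in \cite{Tutorial} use $\eps\approx2.5$. They lie outside the narrow-band regime and do not conflict with these results.

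\section{BPSK Costas loop}

\subsection{False lock at half the symbol rate}

For real $\omega$ put
\[
X_n(\omega)=\frac12\int_0^1e^{2j\omega s}w_\omega(n+s)^2ds,\qquad \bar X(\omega)=\E X_n(\omega).
\]
At $\Omega=0$ and $\Omega=\pi$ we have $k=1$ and $G(\psi)=\im(e^{2j\psi}\bar X(\Omega))$. The variance contributed by the current symbol shows that
\begin{equation}\label{pos}
\E[X_n(0)\mid\F_n]\ge\frac12\int_0^1\Big(\int_0^sh\Big)^2ds>0 .
\end{equation}
In particular $A_0>0$.

Let $r_h(s)=\int h(t)h(t+|s|)\,dt$. This function is continuous and nonnegative, and $r_h(0)>0$. Independence of the symbols gives
\[
\bar X(\pi)=\frac12\int_0^1\!\!\int_0^1r_h(s-s')e^{j\pi(s+s')}ds\,ds'=-\frac1\pi\int_0^1r_h(s)\sin\pi s\,ds<0 .
\]
By Corollary~\ref{c1} and \eqref{init}, if $\Delta\omega_0\ge\pi$, then with probability tending to one $y\ge\pi-C\eps$ until time $\exp(c/(\eps L))$. This proves the upper bound in Theorem~\ref{t3}.

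\subsection{Pull-in range $\Delta\omega_P$}

For the lower bound we use a perturbed test function, in the manner of \cite{Kushner}. Write $\theta_n=\theta(n)$, $y_n=y(n)$ and $U_n=\int_n^{n+1}u$. Let $n\ge L$ and $\frac12\eps^{2/3}\le y_n\le1$. For $0\le t\le n+1$ we have $|\theta(t)-\theta_n-y_n(t-n)|\le C\eps(1+|t-n|)^2$. Since $h$ decays exponentially and $\Phi$ is smooth,
\[
U_n=\im\big(e^{2j\theta_n}X_n(y_n)\big)+O(\eps)=X_n(0)\sin2\theta_n+O(y_n).
\]
Define
\[
K_n(\omega)=\frac{\bar X(\omega)}{1-e^{2j\omega}}+\sum_{i\ge0}e^{2ji\omega}\,\E[X_{n+i}(\omega)-\bar X(\omega)\mid\F_n].
\]
The terms of the series and their derivatives in $\omega$ decay exponentially, uniformly in the data. Hence, for $0<\omega\le2$,
\[
K_n-e^{2j\omega}\E[K_{n+1}\mid\F_n]=\E[X_n\mid\F_n],\qquad
2jK_n=-\frac{\bar X(0)}\omega+O(1),\qquad K_n'=O(\omega^{-2}).
\]

Put $\tilde y_n=y_n-b\im(e^{2j\theta_n}K_n(y_n))$. Using $y_{n+1}=y_n-bU_n$ and $\theta_{n+1}=\theta_n+y_n-aU_n+O(b)$, we get
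\[
\begin{aligned}
\tilde y_{n+1}-\tilde y_n={}&-b\Big\{U_n+\im\big[e^{2j\theta_n}(e^{2jy_n}K_{n+1}-K_n)\big]\Big\}\\
&+abU_n\im\big[2je^{2j(\theta_n+y_n)}K_{n+1}\big]+O(b^2/y_n^2),
\end{aligned}
\]
where $K_n$ and $K_{n+1}$ are taken at $y_n$. The expression in braces is bounded, and its conditional mean is $O(\eps)$. So the increments of $\tilde y_n$ are $O(b)$, and by \eqref{pos}
\begin{equation}\label{drift}
\E[\tilde y_{n+1}-\tilde y_n\mid\F_n]\le-\frac{ab}{y_n}\Big(c\sin^22\theta_n-Cy_n-\frac{C\eps}{y_n}\Big).
\end{equation}

Let $V=y_{n_0}\in[\eps^{2/3},c_3]$, with $c_3$ small, and stop the process when $y_n$ leaves $[V/2,2V]$. Until then the increments of $\theta_n$ lie in $[V/3,3V]$, so $q$ consecutive values of $\sin^22\theta_n$ add up to at least $cq-C/V$. Also $\tilde y_n-y_n=O(b/V)=o(V)$. Summing \eqref{drift} gives
\[
y_{n_0+q}\le V(1+o(1))-c\,\eps^3q/V+\mathcal M_q,
\]
where $\mathcal M_q$ is a martingale with increments $O(b)$.

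Put $q_*=C'V^2/\eps^3$ with $C'$ large. By the Azuma--Hoeffding inequality, $|\mathcal M_q|\le V/4$ for all $q\le q_*$, except with probability $2e^{-c/\eps}$. In that case $y_n$ does not reach $2V$, and it falls below $V/2$ within $q_*$ steps.

Start from $0<\Delta\omega_0\le c_3/2$. After $O(\ln(1/\eps))$ such halvings, which take total time $O(\eps^{-3})$, we have $|y|<\eps^{2/3}$. From that time on the proof of Corollary~\ref{c2} applies. Hence $T_P=O(\eps^{-3})$ with probability tending to one. Negative offsets follow by symmetry, and Theorem~\ref{t3} is proved. \qed

\section{Remarks on the scope of the results}

The results are asymptotic in $\eps$. Apart from the leading term of $T_P$, the constants are not computed. For IIR arm filters the exponents $1/2$ and $\gamma$ in Theorem~\ref{t1}(c) differ, although $\gamma\to1/2$ as $\kappa\to\infty$. The exact exponent in that case remains open.

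As in \cite{Tutorial}, the input is noiseless and the pulses are rectangular. Thermal noise smooths the mean characteristic of a limiter and should weaken the resonances of high order. Its effect is not analyzed here.

\section{Appendix}
\subsection{The final stage of acquisition}

\begin{lemma}\label{l5}
Let $A_0>0$. For every $R$ there is $C_R$ such that the following holds with probability tending to one. If $L\le t^\circ\le t\le\exp(\eps^{-1/5})$ and $|y(t^\circ)|\le R\eps$, then $|y(t)|\le C_R\eps$ and $|\theta(t)-\theta(t^\circ)|\le C_R$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l2} with $\Omega=0$, $t_0=L$, $N=\lceil\eps^{-1/2}\rceil$ and $r=\eps^{1/3}$. With probability tending to one, all partial sums of $\xi_n^\pm$ within blocks before time $2\exp(\eps^{-1/5})$ are at most $N^{3/4}$ in absolute value. On this event the argument is deterministic.

\emph{Limit solutions.} Take any sequence $\eps\to0$, solutions on this event, and times $s\in[L,\exp(\eps^{-1/5})]$ with $y(s)/\eps$ bounded. Reduce $\theta(s)$ modulo $2\pi$. Along a subsequence, $(\theta,y/\eps)(s+\tau/\eps)$ converges locally uniformly in $\tau\ge0$ to some $(\Psi,Y)$, and $u$ converges weakly-$*$ to some $\sigma$. On bounded intervals of $\tau$, the phase varies by $O(\sqrt\eps)<r$ over two blocks. Lemma~\ref{l2}(i) and \eqref{incl} then give, for almost all $\tau$,
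\[
\Psi'=Y-2\zeta\sigma,\qquad Y'=-\sigma,\qquad\sigma\in J(\Psi):=\bigcap_{\delta>0}J_\delta(\Psi).
\]
By Lemma~\ref{l1}, $J(\Psi)=\{S(\Psi)\}=\{P'(\Psi)\}$ outside a null set. On the preimage of a null set $\Psi'=0$ almost everywhere. Hence $(P(\Psi))'=\sigma\Psi'$ almost everywhere, and the energy $W=Y^2/2+P(\Psi)$ satisfies
\[
W'=-2\zeta\sigma^2 .
\]
Call $P(\Psi)$ a critical value if $0\in J(\Psi)$. The critical values form a null set, since $P$ is Lipschitz and $P'=0$ at almost all such $\Psi$.

\emph{The energy cannot rise appreciably.} Let $e$ be noncritical and let $\nu>0$. We claim that, for small $\eps$, the energy \eqref{rot} of the actual solution cannot rise from $e$ to $e+\nu$. Otherwise start a limit solution at the last time before the rise is completed at which $W=e$. If the rescaled durations of the rise are bounded along a subsequence, the limit energy increases, which is impossible. If they are not, then $W\equiv e$, so $\sigma\equiv0$ and $Y$ is constant. The case $Y\ne0$ forces $S=0$ almost everywhere, contrary to $A_0>0$. The case $Y=0$ makes $e$ critical. The claim follows.

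Taking a noncritical $e>R^2/2+\max P$ bounds $W$ after $t^\circ$, and so $|y|\le C_R\eps$. Taking finitely many noncritical values with gaps less than $\nu$ shows that after $t^\circ$ the energy never rises by more than $2\nu$.

\emph{Each cycle slip costs energy.} Choose $\Psi_*$ with $0\notin J(\Psi_*)$. By \eqref{incl}, $|\sigma|$ is bounded below while $\Psi$ is near $\Psi_*$, and in the above range of energies $|\Psi'|$ is bounded. So there are $\tau_0,\nu>0$ such that every limit solution in this range that starts at $\Psi_*$ loses energy at least $4\nu$ within time $\tau_0$.

By compactness, for small $\eps$ the actual solution loses at least $3\nu$ within time $\tau_0/\eps$ after each visit to $\Psi_*+2\pi\mathbb Z$. At most $2\nu$ is ever regained. Thus only a bounded number of visits can be separated by times at least $\tau_0/\eps$. In an interval of length $\tau_0/\eps$ the phase moves by a bounded amount, and between visits it moves by at most $2\pi$. This bounds $|\theta(t)-\theta(t^\circ)|$.
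\end{proof}

\end{document}
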